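\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp Penalty Thresholds for Reweighted ADMM\\ in Low-Rank Graph Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reweighted singular value thresholding is a standard tool for recovering low-rank graph signals. Guo, Lou, Qin and Yan combined it with the alternating direction method of multipliers (ADMM) and an error-function regularizer. They stated subsequential convergence for every penalty $\rho$ above the Lipschitz constant $L$ of the gradient of the smooth term. In this work, we determine how large the penalty of their algorithm must be for a smooth convex data term. The answer depends on the curvature $\kappa$ of the regularizer. The critical penalty is asymptotic to $\sqrt{\kappa L}$ as $\kappa/L\to0$, and to $(c_*\kappa L^2)^{1/3}$ as $\kappa/L\to\infty$, with an explicit constant $c_*\approx0.221$. Under our sufficient conditions, the whole sequence converges for the graph model, with finite length and a polynomial rate. The matching lower bounds come from periodic orbits. We also find an orbit of period three with $\rho>L$ in the graph model itself, so the original condition is neither necessary nor sufficient.
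\end{abstract}

\section{Introduction}
Measurements collected over time by a sensor network form a matrix that is often smooth along the graph and close to low rank. Concave functions of the singular values promote low rank with less bias than the nuclear norm. Their proximal maps rarely have a closed form, so they are commonly replaced at each iteration by a weighted nuclear norm.

When this replacement is made inside ADMM, the weights may be computed from either of two copies of the unknown. If they come from the copy that is not thresholded, the usual descent argument no longer applies. This paper studies the penalty that such a method needs.

\subsection{Reweighted ADMM for Graph Signal Recovery}
Guo, Lou, Qin and Yan \cite{GLQY} recover a signal $X\in\R^{n\times m}$ by minimizing $F=f+g$, where
\begin{gather}
f(X)=\tfrac12\norm{Y-J\circ X}^2+\tfrac\alpha2\tr(D_\theta^TX^TL_sXD_\theta),\label{eq:model}\\
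g(X)=\sum_i\phi(\sigma_i(X)),\qquad \phi(t)=\beta\int_0^te^{-s^2/\sigma^2}ds .\nonumber
\end{gather}
Here $\norm\cdot$ is the Frobenius norm, $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, and $J$ is a binary mask. The matrix $L_s$ is a positive definite Sobolev graph Laplacian, and $D_\theta$ is a triangular difference matrix with unit diagonal. Thus $f$ is strongly convex when $\alpha>0$. The function $\phi$, with $\beta,\sigma>0$, is the error-function (ERF) regularizer of \cite{ERF}.

Put $w=\phi'$. Algorithm~1 of \cite{GLQY} takes a singular value decomposition (SVD) $X^k+\hat Z^k=U_1\diag(v_i)U_2^T$ and sets
\begin{equation}\label{eq:alg}
\begin{aligned}
Z^{k+1}&=U_1\diag\big([v_i-w(\sigma_i(X^k))/\rho]_+\big)U_2^T,\\
X^{k+1}&=\argmin_X f(X)+\tfrac\rho2\norm{X-Z^{k+1}+\hat Z^k}^2,\\
\hat Z^{k+1}&=\hat Z^k+X^{k+1}-Z^{k+1}.
\end{aligned}
\end{equation}
Let $L$ be a Lipschitz constant of $\nabla f$. Theorem~1 of \cite{GLQY} asserts that, for $\rho>L$, the iterates are bounded and have a stationary limit point. Its proof uses the tangent of $\phi$ at $\sigma_i(Z^k)$, whereas \eqref{eq:alg} uses the tangent at $\sigma_i(X^k)$. We show that this difference changes the answer.

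We work with the class $\mathcal F_L$ of coercive convex functions with $L$-Lipschitz gradient, on matrices of any size. The results involve the constants
\[
\kappa=\max|w'|=\sqrt{\frac2e}\,\frac\beta\sigma,\qquad
c_0=\max_{t>0}\frac{\int_0^te^{-s^2}ds-te^{-t^2}}{t^2}\approx0.379,\qquad
c_*=c_0\sqrt{\frac e8}\approx0.221 .
\]
The \emph{critical penalty} $\rho^\star(L,\kappa)$ is the supremum of the values $\rho$ for which some run of \eqref{eq:alg}, with some $f\in\mathcal F_L$, has a nonstationary limit point.

\subsection{Related Works}
Iteratively reweighted nuclear norm minimization was analyzed in a proximal gradient setting by Lu et al.\ \cite{Lu}. For nonconvex ADMM with exact proximal steps, Li and Pong \cite{LP} proved convergence for large penalties. Themelis and Patrinos \cite{TP} obtained the range $\rho>L$ for convex $f$ and showed that it is tight over arbitrary regularizers. Mei et al.\ \cite{Mei} treat $\kappa$-weakly convex regularizers when $\rho>\max\{\kappa,\sqrt2L\}$. The reweighted ADMM of Sun et al.\ \cite{Sun} adds a proximal term and takes its weights from the thresholded variable.

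The method closest to \eqref{eq:alg} is Davis--Yin splitting \cite{DY}, with the concave part of $g$ as its forward term. The bounds of Alcantara, Lee and Takeda \cite[Theorem~3.5]{ALT} for the unrelaxed method require a penalty of at least $\max\{L,\kappa\}$. The two methods are not the same, because \eqref{eq:alg} attaches the weights of $X^k$ to the singular vectors of another matrix. Table~\ref{tab} compares the conditions.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Work & Step for the regularizer & Penalty\\ \hline
\cite{TP} & exact proximal map & $\rho>L$\\
\cite{Mei} & exact proximal map & $\rho>\max\{\kappa,\sqrt2L\}$\\
\cite{ALT} & Davis--Yin & at least $\max\{L,\kappa\}$\\
\cite{GLQY} & iteration \eqref{eq:alg} & $\rho>L$ (refuted by Theorem~\ref{thm:graph})\\
This paper, $\kappa/L\to0$ & iteration \eqref{eq:alg} & $\rho^\star\sim\sqrt{\kappa L}$\\
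This paper, $\kappa/L\to\infty$ & iteration \eqref{eq:alg} & $\rho^\star\sim(c_*\kappa L^2)^{1/3}$\\ \hline
\end{tabular}
\caption{Conditions on the penalty parameter.}\label{tab}
\end{table}

Several of our tools come from earlier work. Our merit functions are modifications of the envelopes in \cite{TP,ALT}, and a Lyapunov function with an added squared residual appears in \cite{Lin}. The passage from descent to finite length and rates follows Attouch and Bolte \cite{AB}. Goujaud, Taylor and Dieuleveut \cite{GTD} used cycles on roots of unity, together with convex interpolation \cite{THG}, to build counterexamples for the heavy-ball method.

\subsection{Contributions}
\begin{enumerate}
\item We prove convergence of \eqref{eq:alg} under dimension-free conditions on $\rho$, which allow $\rho\ll L$ when $\kappa\ll L$ and $\rho\ll\kappa$ when $\kappa\gg L$. For the model \eqref{eq:model} with $\alpha>0$, the whole sequence converges at a polynomial rate (Theorem~\ref{thm:conv}).
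\item We show that \eqref{eq:alg} can cycle on the model \eqref{eq:model} with $\rho>L$. Hence Theorem~1 of \cite{GLQY} does not hold as stated (Theorem~\ref{thm:graph}).
\item We determine $\rho^\star$ up to absolute constants for all $L$ and $\kappa$, and with its exact leading constant in both limits (Corollary~\ref{cor}). The cube-root law rests on a bound for the energy released when the rank increases, and on a periodic orbit that asymptotically attains this bound.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:conv} proves the convergence theorem. Section~\ref{sec:cycles} constructs the periodic orbits and derives the critical penalty. Section~\ref{sec:end} lists the questions that remain.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Normalization and Basic Estimates}
We rescale the variables by $\sigma$ and divide $F$ by $\rho\sigma^2$. This replaces $L$ and $\kappa$ by $L/\rho$ and $\kappa/\rho$. Except in Section~\ref{sec:graph}, all proofs therefore assume
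\[
\rho=\sigma=1,\qquad w(t)=\beta e^{-t^2},\qquad c_*\kappa=c_0\beta/2 .
\]
Let $P^k=\nabla f(X^k)$ and $V^k=X^k-P^k$. After the first iteration we have $\hat Z^k=-P^k$. The matrix that is thresholded is then $V^k$, and the remaining updates are equivalent to
\begin{equation}\label{eq:step}
X^{k+1}+P^{k+1}-P^k=Z^{k+1}.
\end{equation}

For a single step, write $X,P,V,Z$ for $X^k,P^k,V^k,Z^{k+1}$, and mark the same quantities at the next step with a prime. Let $x_i,v_i,z_i$ be the singular values of $X,V,Z$, so that $z_i=[v_i-w(x_i)]_+$. Put
\[
r=\rank Z,\qquad a=a^k=X'-X,\qquad b=b^k=P'-P=Z-X',\qquad d=a+b=Z-X .
\]
Since $f\in\mathcal F_L$,
\begin{equation}\label{eq:f}
f(X')\le f(X)+\ip{P'}a-\tfrac1{2L}\norm b^2,\qquad \norm b^2\le L\ip ab,\qquad \norm{b-\tfrac L2a}\le\tfrac L2\norm a .
\end{equation}
We use the inequalities of Mirsky and Weyl \cite{Bhatia}:
\[
\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\norm{A-B}^2,\qquad \sigma_{i+j}(A+B)\le\sigma_i(A)+\sigma_{j+1}(B).
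\]

Let $\psi(t)=\phi(t)-tw(t)$. Then $0\le\psi(t)\le c_0\beta t^2$, and $\psi(t)/(\beta t^2)$ tends to zero as $t\to0$ and as $t\to\infty$. For $x,z\ge0$, concavity and the definition of $\kappa$ give
\begin{equation}\label{eq:tangent}
\phi(z)\le\psi(x)+w(x)z\le\phi(z)+\tfrac\kappa2(z-x)^2 .
\end{equation}

The function $\phi(|t|)+\kappa t^2/2$ is convex. By \cite{Lewis}, so is $g+\frac\kappa2\norm\cdot^2$. Moreover, $\partial g(Z)$ consists of the matrices $U_1\diag(q_i)U_2^T$, where $U_1\diag(z_i)U_2^T$ is an SVD of $Z$, $q_i=w(z_i)$ if $z_i>0$, and $|q_i|\le\beta$ otherwise. A point is \emph{stationary} if $0\in\partial F=\nabla f+\partial g$ there.

In the SVD used by \eqref{eq:alg}, the matrix $Q=V-Z=-P-d$ has diagonal entries $w(x_i)$ for $i\le r$ and $v_i\le\beta$ for $i>r$. Replacing $w(x_i)$ by $w(z_i)$ for $i\le r$ and using Mirsky's inequality, we obtain
\begin{equation}\label{eq:sub}
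\dist(Q,\partial g(Z))\le\kappa\norm d,\qquad \dist(0,\partial F(Z))\le(1+L+\kappa)\norm d .
\end{equation}

\subsection{Energy Released by an Increase in Rank}
For large $\kappa$, the main obstacle to descent will be the sum of $\psi(x_i')$ over the new indices $r<i\le r'$. Mirsky's inequality gives
\begin{equation}\label{eq:tail}
\sum_{i>r}x_i'^2\le\norm b^2\le L^2\norm a^2 ,
\end{equation}
so this sum is at most $c_0\beta L^2\norm a^2$. The next lemma gains a factor of four, which is needed for the sharp constant.

\begin{lemma}\label{lem:rank}
Let $L\to0$ with $\beta L^2$ between two fixed positive constants. Then, uniformly over the dimensions, the function $f\in\mathcal F_L$ and the step,
\[
\sum_{r<i\le r'}\psi(x_i')\le\Big(\frac{c_0}4+o(1)\Big)\beta L^2\norm a^2 .
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$. Choose $C\ge1$ such that $\psi(t)\le\varepsilon\beta t^2$ outside $[1/C,C]$. The constants in $O(\cdot)$ may depend on $\varepsilon$. Let
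\[
I=\{i:\ r<i\le r',\ 1/C\le x_i'\le C\}.
\]
By \eqref{eq:tail}, the indices outside $I$ contribute at most $\varepsilon\beta L^2\norm a^2$, and $|I|\le C^2L^2\norm a^2$. It suffices to prove
\begin{equation}\label{eq:goal}
\sum_{i\in I}x_i'^2\le\big(\tfrac14+4\varepsilon+O(L)\big)L^2\norm a^2 .
\end{equation}

Put $j=\lfloor\varepsilon C^{-4}L^2\norm a^2\rfloor$ and $\Lambda=2C^2/(\sqrt\varepsilon L)$. Both $d$ and $V'-V=a-b$ have norm at most $2\norm a$, so their $(j+1)$-th singular values are at most $\Lambda$. If $|I|\le j$, then \eqref{eq:goal} is immediate. Otherwise some $i\in I$ satisfies $i\ge r+1+j$, and $v_i'>w(x_i')\ge w(C)$ because $i\le r'$. Since $w(C)$ has order $L^{-2}$, Weyl's inequality gives, for small $L$,
\[
v_{r+1}\ge w(C)-\Lambda\ge w(2C)+\tfrac12w(C).
\]
Let $p$ be the number of indices with $x_i>2C$. Then $z_i\ge w(C)/2$ for $i\le\min\{p,r+1\}$. As $z_{r+1}=0$, we conclude that $p\le r$ and that $z_i\ge w(C)/2$ for all $i\le p$.

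Let $\lambda=L/(2+L)$. We claim that $Z-\lambda d$ is within $O(L)$, in the spectral norm $\norm\cdot_2$, of a matrix of rank at most $r+4j$. Let $X_1$ and $Z_1$ be the SVD truncations of $X$ and $Z$ to rank $p$. Then
\[
\norm{X-X_1}_2\le2C,\qquad \sigma_{j+1}(Z-Z_1)=z_{p+j+1}\le2C+\Lambda .
\]
Since $Z_1-X_1=d+(X-X_1)-(Z-Z_1)$, we get $\sigma_{2j+1}(Z_1-X_1)\le3\Lambda$ for small $L$. Write $Z_1-X_1=D+E$ with $\norm D_2\le3\Lambda$ and $\rank E\le2j$.

Use singular bases in which $Z_1=\diag(A,0)$, with $A$ of size $p\times p$. For $0\le s\le1$ we have $\norm{(A-sD_{11})^{-1}}_2=O(L^2)$. The Schur complement of the leading block of $Z_1-sD$ is therefore
\[
\Sigma(s)=-sD_{22}-s^2D_{21}(A-sD_{11})^{-1}D_{12}=-sD_{22}+O(s^2)
\]
in the spectral norm. The matrix $Z_1-D=X_1+E$ has rank at most $p+2j$, so $\rank\Sigma(1)\le2j$. Also $\norm{\Sigma(\lambda)-\lambda\Sigma(1)}_2=O(L)$. Hence $Z_1-\lambda D$ is within $O(L)$ of a matrix of rank at most $p+2j$. The claim now follows from
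\[
Z-\lambda d=(Z_1-\lambda D)-\lambda E+(1-\lambda)(Z-Z_1)+\lambda(X-X_1).
\]

Finally, let $\tilde b=b-\frac L2a$. Then $X'=Z-\lambda d-(1-\lambda)\tilde b$, and the claim gives $x'_{r+4j+i}\le\sigma_i(\tilde b)+O(L)$ for $i\ge1$. By \eqref{eq:f},
\[
\sum_{i\in I}x_i'^2\le4jC^2+\Big(\tfrac L2\norm a+O(L)\sqrt{|I|}\Big)^2 ,
\]
which implies \eqref{eq:goal}.
\end{proof}

\subsection{Convergence of the Whole Sequence}

\begin{theorem}\label{thm:conv}
For every $\delta>0$ there is a number $K_\delta$ with the following property. Let $f\in\mathcal F_L$, and assume one of the conditions
\begin{enumerate}
\item[(a)] $\rho\ge\sqrt{\kappa L}+5\kappa$;
\item[(b)] $\rho(\rho-L)(\rho+2L)>\kappa L^2$;
\item[(c)] $\kappa\ge K_\delta L$ and $\rho^3\ge(1+\delta)c_*\kappa L^2$.
\end{enumerate}
Then every sequence generated by \eqref{eq:alg} is bounded, $X^k-Z^k\to0$, and every limit point of $\{X^k\}$ is stationary.

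Suppose in addition that $f$ is real analytic, as in \eqref{eq:model} with $\alpha>0$. Then the sequence has finite length and converges, and its limit satisfies $\norm{X^k-X^\star}=O(k^{-\gamma})$ for some $\gamma>0$.
\end{theorem}

\begin{proof}
In each case we construct numbers $\Psi_k$, matrices $W^k$ and constants $C_1,C_2>0$ such that
\begin{gather}
\Psi_{k+1}\le\Psi_k-C_1\norm{a^k}^2,\label{eq:H1}\\
0\le\Psi_k-F(W^k)\le C_2\norm{a^k}^2,\qquad
\norm{W^k-X^k}+\dist(0,\partial F(W^k))\le C_2\norm{a^k}.\label{eq:H2}
\end{gather}

\emph{Case (a).} Here $\kappa<1/5$ and $\kappa L\le(1-5\kappa)^2$. Put $M=1/\kappa-4$ and $\varepsilon=\kappa/(1-\kappa)\le5\kappa/4$. Then
\begin{equation}\label{eq:M}
M\varepsilon^2\le\kappa,\qquad L(1+\varepsilon+\kappa)\le\frac{1-5\kappa}\kappa\le M-2\kappa .
\end{equation}
Define $W=W^k=\prox_g(V)$, $R=W-X$, $E=Z-W=d-R$ and $S=R'-R$. The map $\prox_g$ is $(1-\kappa)^{-1}$-Lipschitz, and $Z=\prox_g(Z+\tilde Q)$ for every $\tilde Q\in\partial g(Z)$. Thus \eqref{eq:sub} gives $\norm E\le\varepsilon\norm d$. Set
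\[
\varphi=f(X)+\ip PR+\tfrac12\norm R^2+g(W),\qquad \Psi_k=\varphi+\tfrac M2\norm R^2 .
\]
Since $L\le M$ and $-P-R\in\partial g(W)$, the bounds \eqref{eq:H2} hold.

Note that $W'-W=a+S$. Convexity of $f$ and the weak convexity inequality for $g$ at $W'$ give
\begin{align*}
\varphi'-\varphi&\le\ip{b-a}R+\tfrac12\norm a^2-\tfrac{1-\kappa}2\norm{a+S}^2\\
&\le(1+\varepsilon)\norm b^2-(\tfrac12-\varepsilon)\norm a^2-\tfrac{1-\kappa}2\norm{a+S}^2 .
\end{align*}
The second line uses $R=a+b-E$ and $\norm{a-b}\norm{a+b}\le\norm a^2+\norm b^2$. Weak monotonicity of $\partial g$ gives $\ip{b+S}{a+S}\le\kappa\norm{a+S}^2$. Hence
\begin{align*}
\tfrac12\norm{R'}^2-\tfrac12\norm R^2&=\ip S{a+b-E}+\tfrac12\norm S^2\\
&\le\kappa\norm{a+S}^2-\ip ab-\tfrac14\norm S^2+\norm E^2 .
\end{align*}
We multiply this by $M$ and add it to the previous estimate. The resulting coefficient of $\norm{a+S}^2$ is $(1-7\kappa)/2$. From $\norm{a+S}^2\le\norm a^2/(1-2\kappa)+\norm S^2/(2\kappa)$ we get
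\[
\tfrac{1-7\kappa}2\norm{a+S}^2\le\tfrac{1-5\kappa}2\norm a^2+\tfrac M4\norm S^2 .
\]
Together with $M\norm E^2\le\kappa\norm{a+b}^2$, this yields
\[
\Psi_{k+1}-\Psi_k\le(\varepsilon-\tfrac32\kappa)\norm a^2+(1+\varepsilon+\kappa)\norm b^2-(M-2\kappa)\ip ab\le-\tfrac\kappa4\norm a^2,
\]
where the last step follows from \eqref{eq:f} and \eqref{eq:M}.

\emph{Case (b).} Here $L<1$. Define
\[
\Phi_k(W)=f(X)+\ip P{W-X}+\tfrac12\norm{W-X}^2+\sum_i\big[\psi(x_i)+w(x_i)\sigma_i(W)\big].
\]
The matrix $Z$ minimizes $\Phi_k$. Indeed, Mirsky's inequality reduces the problem to scalar problems, and their solutions $z_i$ are correctly ordered because the weights are nondecreasing. We remove the terms of the inactive indices and set
\[
\Psi_k=\Phi_k(Z)-\sum_{i>r}\psi(x_i)=f(X)+\ip Pd+\tfrac12\norm d^2+G,\qquad G=\sum_{i\le r}\big[\psi(x_i)+w(x_i)z_i\big].
\]
By \eqref{eq:tangent}, $g(Z)\le G\le g(Z)+\frac\kappa2\norm d^2$. With \eqref{eq:sub}, this proves \eqref{eq:H2} for $W^k=Z$. The first inequality in \eqref{eq:f} gives
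\begin{equation}\label{eq:common}
f(X')+\ip{P'}b+G\le\Psi_k-\tfrac12\norm a^2+\big(\tfrac12-\tfrac1{2L}\big)\norm b^2 .
\end{equation}
Using \eqref{eq:tangent} again, we find
\[
\Psi_{k+1}\le\Phi_{k+1}(Z)\le f(X')+\ip{P'}b+G+\tfrac{1+\kappa}2\norm b^2
\le\Psi_k-\tfrac12\norm a^2+\big(1+\tfrac\kappa2-\tfrac1{2L}\big)\norm b^2 .
\]
Condition (b) reads $(2+\kappa)L^2-L<1$. Since $\norm b\le L\norm a$, it implies \eqref{eq:H1}.

\emph{Case (c).} We may assume that (b) fails. Then $(1-L)(1+2L)\le\kappa L^2\le1/c_*$ and $L^3\le1/(c_*K_\delta)$. For large $K_\delta$, we are therefore in the setting of Lemma~\ref{lem:rank}. We keep $\Psi_k$ and $W^k$ from case (b), but evaluate $\Phi_{k+1}$ at
\[
\tilde Z=U_1\diag(x_1',\dots,x_r',0,\dots,0)U_2^T,
\]
where $U_1,U_2$ are the singular bases used to compute $Z$. Mirsky's inequality gives $\norm{\tilde Z-Z}\le\norm b$, and so $\norm{\tilde Z-X'}\le2\norm b$. Since $P'=-a-Q$,
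\[
\ip{P'}{\tilde Z-Z}\le\norm a\norm b-\sum_{i\le r}w(x_i)(x_i'-z_i).
\]
For $i\le r$, the $i$-th summand of $\Phi_{k+1}(\tilde Z)$ is $\phi(x_i')\le\psi(x_i)+w(x_i)x_i'$. Therefore
\[
\Phi_{k+1}(\tilde Z)\le f(X')+\ip{P'}b+G+\norm a\norm b+2\norm b^2+\sum_{i>r}\psi(x_i').
\]
We subtract $\sum_{i>r'}\psi(x_i')$ and apply \eqref{eq:common} and Lemma~\ref{lem:rank}:
\[
\Psi_{k+1}-\Psi_k\le-\big(\tfrac12-O(L)\big)\norm a^2+\sum_{r<i\le r'}\psi(x_i')
\le-\tfrac12\big(1-c_*\kappa L^2-o(1)\big)\norm a^2 .
\]
As $c_*\kappa L^2\le1/(1+\delta)$, this proves \eqref{eq:H1} once $K_\delta$ is large enough.

\emph{Conclusion.} By \eqref{eq:H1}, \eqref{eq:H2} and coercivity, $\Psi_k$ decreases to a finite limit $\Psi_\infty$, $a^k\to0$, and $\{W^k\}$ is bounded. Hence all iterates are bounded, and $Z^{k+1}-X^{k+1}=b^k\to0$. The graph of $\partial F$ is closed, so every limit point of $\{X^k\}$ is stationary, and $F=\Psi_\infty$ there.

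If $f$ is analytic, then $F$ is continuous and subanalytic. By \cite[Theorem~3.1]{BDL}, near each stationary point $\bar X$ there is an inequality $|F-F(\bar X)|^\vartheta\le C\dist(0,\partial F)$ with $\vartheta<1$. By compactness, one exponent $\vartheta\in(1/2,1)$ works near the whole limit set. Put $\Delta_k=\Psi_k-\Psi_\infty$. Then \eqref{eq:H2} gives $\Delta_k^\vartheta=O(\norm{a^k})$ for large $k$. Combining this with \eqref{eq:H1} and the concavity of $t^{1-\vartheta}$, we obtain a constant $C_3>0$ such that
\[
\Delta_k^{1-\vartheta}-\Delta_{k+1}^{1-\vartheta}\ge C_3\norm{a^k},\qquad \Delta_k-\Delta_{k+1}\ge C_3\Delta_k^{2\vartheta}.
\]
The first inequality gives finite length and $\norm{X^k-X^\star}=O(\Delta_k^{1-\vartheta})$. The second gives $\Delta_k=O(k^{-1/(2\vartheta-1)})$. The sequences $\{Z^k\}$ and $\{\hat Z^k\}$ have finite length because $\norm{b^k}\le L\norm{a^k}$.
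\end{proof}

\section{Periodic Orbits and Sharpness}\label{sec:cycles}
A \emph{nonstationary cycle} is a periodic run of \eqref{eq:alg} in which no $X^k$ is stationary. Such a run has no stationary limit point. All runs below start with $\hat Z^0=-\nabla f(X^0)/\rho$.

\subsection{A Cycle in the Graph Model}\label{sec:graph}

\begin{theorem}\label{thm:graph}
Let $n=m=4$, and let $L_s$ and $D_\theta$ be given. Suppose that all entries except $(1,1)$ and $(2,2)$ are observed. Then there are data $Y$, parameters $\alpha,\beta,\sigma>0$ and a penalty $\rho>L$ for which \eqref{eq:alg}, applied to \eqref{eq:model}, has a nonstationary cycle of period three.
\end{theorem}

\begin{proof}
We first find a nondegenerate cycle for $\alpha=0$ and $\rho=L=1$, and then perturb it. For these parameters, $V^k=X^k+\hat Z^k$ agrees with $Y$ on the observed entries and with $X^k$ on the other two. The update is $X^{k+1}=(X^k+Z^{k+1})/2$ on the observed entries and $X^{k+1}=Z^{k+1}$ on the other two.

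\emph{The data.} Take $\beta=e^{16/\sigma^2}$, so that $w(t)=\exp((16-t^2)/\sigma^2)$. For small $\eta$, define
\[
B=\begin{pmatrix}\sqrt2&\sqrt3\\ \sqrt2&-\sqrt3\end{pmatrix},\qquad
U=\begin{pmatrix}\eta B\\(I-\eta^2B^TB)^{1/2}\end{pmatrix},\qquad
V^\circ=U(8I+13\eta^4B^TB)U^T,
\]
and let $Y=J\circ V^\circ$. Write the unobserved entries of $X$ as $X_{jj}=\eta^2(27+\zeta_j)$ for $j=1,2$. Since $V^\circ_{jj}=40\eta^2+O(\eta^6)$,
\[
V=V^\circ+\eta^2\diag(\zeta_1-13,\zeta_2-13,0,0)+O(\eta^6).
\]
This symmetric matrix has two eigenvalues near $8$ and two of size $O(\eta^2)$. Also $(I-UU^T)VU=O(\eta^3)$. Its leading invariant plane thus has an orthonormal basis
\[
\tilde U=(U+\Gamma)(I+\Gamma^T\Gamma)^{-1/2},\qquad U^T\Gamma=0,\qquad \Gamma=O(\eta^3),
\]
which is analytic in $(\eta,\zeta)$. It follows that $\tilde U^TV\tilde U=8I+\eta^4H(\eta,\zeta)$, where $H$ is analytic and
\[
H(0,\zeta)=B^T\diag(\zeta)B=
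\begin{pmatrix}2(\zeta_1+\zeta_2)&\sqrt6(\zeta_1-\zeta_2)\\ \sqrt6(\zeta_1-\zeta_2)&3(\zeta_1+\zeta_2)\end{pmatrix}.
\]

\emph{The equations of a cycle.} We look for a cycle on which the two small singular values are thresholded to zero. Then $Z^{k+1}=\tilde US^{k+1}\tilde U^T$, where $S^{k+1}$ is obtained from $8I+\eta^4H(\eta,\zeta^k)$ by subtracting $w(\sigma_1(X^k))$ along the leading eigenvector of $H$, and $\omega_k=w(\sigma_2(X^k))$ along the other one. For $k\in\mathbb Z/3\mathbb Z$, take as unknowns the observed entries of $X^k$, the vector $\zeta^k$ and the number $\omega_k$. The equations are
\begin{equation}\label{eq:three}
\begin{gathered}
2J\circ X^{k+1}=J\circ(X^k+Z^{k+1}),\qquad \sigma_2(X^k)^2=16-\sigma^2\log\omega_k,\\
27+\zeta_j^{k+1}=\eta^{-2}Z_{jj}^{k+1}=(BS^{k+1}B^T)_{jj}+O(\eta^2).
\end{gathered}
\end{equation}
They extend smoothly to $\eta=\sigma=0$ near the following point, because $w(t)$ extends smoothly by zero for $t>4$. Let $X^k=0\oplus\diag(\mathbf x^k)$, with
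\[
\begin{array}{c|cccc}
k&\mathbf x^k&\zeta_1^k=\zeta_2^k&\omega_k&S^{k+1}\\ \hline
0&(6,4)&-5&4&\diag(8,4)\\
1&(7,4)&1&7&\diag(1,8)\\
2&(4,6)&-1&6&\diag(8,2)
\end{array}
\]
Here $H=\zeta_1^k\diag(4,6)$ has distinct eigenvalues, and direct substitution shows that \eqref{eq:three} holds at $\eta=\sigma=0$.

\emph{Nondegeneracy.} Consider a vector in the kernel of the Jacobian, with components marked by dots. Differentiating the eigenvectors of $H$ gives
\[
\dot S_{12}^{k+1}=\frac{\sqrt6\,\omega_k}{2|\zeta_1^k|}(\dot\zeta_1^k-\dot\zeta_2^k),\qquad
\dot\zeta_1^{k+1}-\dot\zeta_2^{k+1}=4\sqrt6\,\dot S_{12}^{k+1}.
\]
All three factors $12\omega_k/|\zeta_1^k|$ exceed one, so periodicity forces $\dot S_{12}^k=0$. The equations for $\sigma_2$ give $\dot{\mathbf x}_2^0=\dot{\mathbf x}_2^1=\dot{\mathbf x}_1^2=0$. The entries of $S$ that equal $8$ have zero derivative. Hence $\dot{\mathbf x}_1^0=\dot{\mathbf x}_1^2/2$, $\dot{\mathbf x}_1^1=\dot{\mathbf x}_1^0/2$ and $\dot{\mathbf x}_2^2=\dot{\mathbf x}_2^1/2$ vanish as well. The first equation in \eqref{eq:three} now gives $\dot\omega_k=0$, so $\dot S^k=0$. Then $\dot\zeta^k=0$ and $2\dot X^{k+1}=\dot X^k$, which forces $\dot X^k=0$. The Jacobian is thus invertible.

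By the implicit function theorem, \eqref{eq:three} has a nearby nondegenerate solution for small $\eta,\sigma>0$. Its third and fourth weights exceed one, so the small singular values of $V^k$ are indeed removed. We have obtained a cycle of \eqref{eq:alg}. Let $y_1,y_2$ be the leading left and right singular vectors of $X^k$. Then $y_1^T\nabla f(X^k)y_2$ is close to $-2$ or $-1$, whereas stationarity would require it to equal $-w(\sigma_1(X^k))$, which is close to zero. So the cycle is nonstationary.

\emph{Perturbation.} Fix such $\eta$ and $\sigma$. Along the cycle, the two leading singular values of $X^k$ and of $V^k$ are simple, and the others are removed with a strict margin. The iteration is therefore smooth in $(X,\alpha,\rho)$ near the cycle. A second application of the implicit function theorem gives a nonstationary cycle for all $(\alpha,\rho)$ near $(0,1)$. Since we may take $L=1+O(\alpha)$, we choose $\rho>1$ in this range and then $\alpha>0$ so small that $L<\rho$.
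\end{proof}

\subsection{Cycles near the Critical Penalty}
We return to the normalization $\rho=\sigma=1$. Our method is to prescribe periodic pairs $(X^k,P^k)$ that satisfy \eqref{eq:step}, and then to find $f$ with $\nabla f(X^k)=P^k$.

Both constructions use the following \emph{rotating block}. For $\zeta\in\mathbb C$, $0<\ell<1$ and an integer $T\ge3$, let
\begin{gather*}
\Xi(\zeta)=\begin{pmatrix}\re\zeta&\im\zeta\\ \im\zeta&-\re\zeta\end{pmatrix},\qquad u=e^{2\pi i/T},\\
\xi=\frac{\ell+(1-\ell)u}{2u-1},\qquad
\chi=1-\frac{1-\ell}\xi=\ell+\frac{(1-\ell^2)(1-u)}{\ell+(1-\ell)u}.
\end{gather*}
For real $\mu,q$ and $R>0$, put
\begin{equation}\label{eq:rot}
\begin{aligned}
X^k&=\mu I+R\,\Xi(\xi u^k),& P^k&=-qI+R\,\Xi(\chi\xi u^k),\\
Z^{k+1}&=\mu I+R\,\Xi(u^k),& V^k&=(\mu+q)I+(1-\ell)R\,\Xi(u^k).
\end{aligned}
\end{equation}
These matrices satisfy $V^k=X^k-P^k$ and \eqref{eq:step}. The eigenvalues of $X^k$, $Z^{k+1}$ and $V^k-Z^{k+1}$ are $\mu\pm R|\xi|$, $\mu\pm R$ and $q\mp\ell R$, respectively. Moreover,
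\begin{equation}\label{eq:chi}
\xi=1+O(1/T),\qquad \chi=\ell+O(1/T),\qquad \im\chi=-\frac{(1-\ell^2)\im u}{|\ell+(1-\ell)u|^2}<0 .
\end{equation}
At a stationary point, $X^T\nabla f(X)$ is symmetric by the formula for $\partial g$. The matrices $X^k$ and $P^k$ in \eqref{eq:rot} do not commute, since $\chi$ is not real. Hence every block diagonal cycle that contains a rotating block is nonstationary.

\begin{theorem}\label{thm:lower}
There is a strongly convex $f\in\mathcal F_L$ for which \eqref{eq:alg} has a nonstationary cycle in each of the following cases.
\begin{enumerate}
\item[(i)] $0<\rho<\min\{L,\sqrt{\kappa L}\}$. Here $f$ may be taken quadratic on $\R^{4\times4}$.
\item[(ii)] $\rho^3=(1-\delta)c_*\kappa L^2$, where $0<\delta<1$ and $\kappa/L$ is sufficiently large in terms of $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Choose $\ell$ with $1/L<\ell<\min\{1,\kappa\}$, and take $R$ small and $T$ large. The quotient
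\[
\frac{w(\mu-R|\xi|)-w(\mu+R|\xi|)}{2R}
\]
is close to $\kappa$ at $\mu=1/\sqrt2$ and tends to zero as $\mu\to\infty$. It thus equals $\ell$ for some $\mu\ge1/\sqrt2$. We can then choose $q$ such that $q\mp\ell R=w(\mu\pm R|\xi|)$.

Append to \eqref{eq:rot} a second block with $X^k=R\,\Xi((\bar u-1)yu^k)$, $P^k=R\,\Xi(yu^k)$ and $Z^{k+1}=0$, where $y^2=-|\xi|^2\im\chi/\im u$. This block also satisfies \eqref{eq:step}. Its singular values in $X^k$ and $V^k$ are $O(R)$. For small $R$, they come last in both orderings and are thresholded to zero. So the prescribed $Z^{k+1}$ is the output of \eqref{eq:alg}.

Let $\mathbf x=(\xi,(\bar u-1)y)$ and $\mathbf p=(\chi\xi,y)$ in $\mathbb C^2$. By the choice of $y$, the number $\mathbf x^*\mathbf p=\chi|\xi|^2+(u-1)y^2$ is real. By \eqref{eq:chi}, $\mathbf x^*\mathbf p\to\ell$ and $\mathbf p^*\mathbf p\to1$ as $T\to\infty$. Hence $\mathbf p\mathbf p^*/(\mathbf x^*\mathbf p)$ is positive semidefinite, maps $\mathbf x$ to $\mathbf p$, and has norm less than $L$ for large $T$. Adding a small multiple of the projection onto $\mathbf x^\perp$ makes it positive definite and preserves the other two properties.

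We regard this matrix as a self-adjoint operator on $\{\Xi(\zeta_1)\oplus\Xi(\zeta_2)\}$, and extend it by $L/2$ times the identity on the orthogonal complement. Let $f$ be the quadratic with this Hessian whose gradient at $\mu I\oplus0$ is $-qI\oplus0$. Then $\nabla f(X^k)=P^k$ for all $k$.
\end{proof}

\begin{proof}[Proof of (ii)]
The orbit builds up its rank in small increments and then gives it up slowly. This loop produces a surplus of energy, which rotating blocks absorb.

Put $\ell=L/2$. The hypothesis becomes $c_0\beta=1/(2(1-\delta)\ell^2)$, and all asymptotic notation refers to $\ell\to0$ with $\delta$ fixed. Let $\tau$ be a maximizer in the definition of $c_0$, so that $\psi(\tau)=c_0\beta\tau^2$. Fix $\nu\in(1-\delta,1)$ and set
\[
K=\Big\lceil\frac1{2\nu\ell^2}\Big\rceil,\qquad \eta=\ell^{5/2},\qquad \lambda=\frac\ell{1+\ell}.
\]
Let $p$ be the least integer with $(1+1/K)^p\ge\eta^{-2}$. Put $s_j=K^{p-j}(K+1)^j$ for $0\le j\le p$, and $N=s_p$. Then
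\[
s_{j+1}=s_j+s_j/K,\qquad s_0\le\eta^2N,\qquad \sum_{j<p}s_j=K(N-s_0),\qquad p\asymp\ell^{-2}\log(1/\ell).
\]

\emph{Step 1: the diagonal part.} We use $2N$ diagonal positions, called sites. A site is in state $(x,c)$ if its entries in $X$ and $P$ are $x$ and $-c$. Its entry in $V$ is $v=x+c$, and \eqref{eq:step} reads $x'-c'+c=z$. Define the states
\[
\mathsf E(t)=(t,w(t)),\qquad \mathsf O=(0,w(\tau)-\tau).
\]
We use two kinds of slow motion.
\begin{itemize}
\item An \emph{active} site has $z=v-w(x)$. It moves by $|x'-x|\le\eta\ell^2$ and $c'=w(x)+x'-x$. Such steps connect any two states $\mathsf E(t)$ with $t\ge\eta$. Along the way $|c-w(x)|\le\eta\ell^2(1+4\beta x)=o(x)$, so $z>0$.
\item A \emph{passive} site has $z=0$. It moves by $|c'-c|\le\eta/2$ and $x'=c'-c$. Such steps lead to any state $(0,c)$.
\end{itemize}
Slow motions are run at the largest permitted speed. Each of their steps changes $x$ and $c$ by $O(\eta)$. In addition, a passive site can go from $\mathsf O$ to $\mathsf E(\tau)$ in a single step, since this transition has $x'-c'+c=0$.

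Let $\bar c=w(\tau)+\ell\tau$, and define $\tau_1,\tau_2$ near $\tau$ by
\[
\tau_1+w(\tau_1)=\bar c,\qquad w(\tau_2)=w(\tau)-\tau+\eta .
\]
Since $-w'\asymp\ell^{-2}$ near $\tau$, we have $\tau_i=\tau+O(\ell^2)$ and $\tau_2-\tau_1=O(\ell^3)=o(\eta)$.

A \emph{round} starts with $s$ sites at $\mathsf E(\tau)$ and all others at $\mathsf O$. It has five stages, and sites that are not mentioned stay where they are.
\begin{enumerate}
\item Move the active sites slowly to $\mathsf E(\tau_1)$, where $v=\bar c$.
\item Move $s$ passive sites, called targets, slowly to $(0,\bar c-\eta)$. Their values $v$ stay below $\bar c$.
\item In one step, move the active sites to $(\tau_2,w(\tau_1)+\tau_2-\tau_1)$ and the targets to $(\eta,\bar c)$.
\item The targets now have $v=\bar c+\eta$, while the old sites have $v=\bar c+o(\eta)$. The targets therefore receive the weight $w(\tau_2)$, which gives $z=(1+\ell)\tau$, and the old sites become passive. In one step, called the \emph{jump}, move the targets to $\mathsf E(\tau)$, move $s/K$ further sites from $\mathsf O$ to $\mathsf E(\tau)$, and update the old sites by $x'=\lambda x$, $c'=c+x'$.
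\item Apply this update of the old sites twice more, so that $x=o(\eta)$. Then move them slowly to $\mathsf O$.
\end{enumerate}
The round ends with $s+s/K$ sites at $\mathsf E(\tau)$, and its length has order $1/\eta$.

The full period starts with all sites at $\mathsf O$. In one step we move $s_0$ sites to $\mathsf E(\tau)$, and then we perform $p$ rounds. Next we move the $N$ active sites slowly to $\mathsf E(\eta)$, and in one more active step to $(0,w(\eta)-\eta)$. Finally we return them slowly to $\mathsf O$ as passive sites. The period satisfies
\[
T\asymp\ell^{-2}\eta^{-1}\log(1/\ell).
\]

\emph{Step 2: the energy balance.} For a periodic sequence, define
\[
\mathcal A=\sum_{k=0}^{T-1}\tfrac12\ip{P^k+P^{k+1}}{X^{k+1}-X^k}.
\]
By summation by parts, the contribution $\mathcal A_0$ of the sites is the sum of $\frac12(x+x')(c'-c)$ over all sites and steps. In a round, stage~1 contributes $-s\tau^2+O(\ell s)$, and the other stages contribute $O(\ell s)$. The motion from $\mathsf E(\tau)$ to $\mathsf E(\eta)$ contributes $N(\psi(\tau)+o(1))$, because $c=w(x)+O(\eta)$ along it. The remaining steps contribute $O(s_0+N\beta\eta)=o(N)$. Since $\nu>1-\delta$,
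\[
\mathcal A_0=N\tau^2\big(c_0\beta-K+o(\ell^{-2})\big)
\]
is positive and has order $N\ell^{-2}$.

Append $M$ copies of the rotating block \eqref{eq:rot}, with period $T$, $\mu=R$ and $q=\ell R+w(R+R|\xi|)$. Together they contribute $2MR^2T|\xi|^2\im u\,\im\chi$ to $\mathcal A$. By \eqref{eq:chi}, this number is negative and has order $MR^2/T$. As $\mathcal A_0T/\beta^2\to\infty$, we can choose an integer $M$ and $R\in[\beta,2\beta]$ such that $\mathcal A=0$ exactly.

Let $\Delta$ be the norm of the increment of $X$ in the rotating blocks over one step. Then $\Delta^2=2MR^2|\xi|^2|u-1|^2=(1+o(1))\mathcal A_0/T\asymp N\eta/\log(1/\ell)$. In particular,
\begin{equation}\label{eq:slow}
\eta\sqrt N=o(\ell\Delta).
\end{equation}

\emph{Step 3: the weights are assigned as claimed.} In a rotating block, $X^k$ has singular values $R+R|\xi|$ and $O(R/T)=o(\eta)$. The eigenvalues of $V^k$ there are $2R+w(R+R|\xi|)$ and a positive number of size $O(1/\ell)$. Every site has $w(\tau)-O(1)\le v\le\beta+O(1)$. Active sites have $v\ge w(\tau)-o(1)$. While active sites are present, passive sites other than targets have $v=w(\tau)-\tau+O(\ell)$.

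Except at a jump, the singular values of both $X^k$ and $V^k$ are thus ordered in the same three groups. The large values of the rotating blocks come first. The active sites, which share one state, come second. Everything else comes last. At a jump, the second group consists of the $s$ old sites for $X^k$ and of the $s$ targets for $V^k$, as stated in stage~4.

The last group is always thresholded to zero. Before the final return, its weights are at least $w(O(\ell))=\beta-O(1)$, and its values in $V^k$ are at most $w(\tau)+O(1)$. During the final return, its weights are at least $w(\eta)$, and its values are at most $w(\eta)$. Hence the prescribed $Z^{k+1}$ is always the output of \eqref{eq:alg}.

\emph{Step 4: interpolation.} Since $\mathcal A=0$, there are periodic numbers $f_k$ with $f_{k+1}-f_k=\frac12\ip{P^k+P^{k+1}}{a^k}$. By \cite{THG}, a finite family $(X^k,P^k,f_k)$ is interpolated by a convex function with $L$-Lipschitz gradient if and only if
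\[
f_j\ge f_i+\ip{P^i}{X^j-X^i}+\tfrac1{2L}\norm{P^j-P^i}^2\qquad\text{for all }i,j.
\]
If these inequalities are strict for $i\ne j$, the function can be taken strongly convex. To see this, subtract $\frac\varepsilon2\norm X^2$ from the data, interpolate with the constant $L-\varepsilon$, and add the quadratic back.

Take two distinct indices, joined by an arc of $h\le T/2$ steps from $i$ to $j$. Put $D=\norm{X^j-X^i}$ and $\tilde b^k=b^k-\ell a^k$. The strict inequalities for $(i,j)$ and $(j,i)$ are together equivalent to
\begin{equation}\label{eq:interp}
\Big|\frac12\sum_{k<k'}\big(\ip{\tilde b^k}{a^{k'}}-\ip{\tilde b^{k'}}{a^k}\big)\Big|
<\frac1{4\ell}\Big(\ell^2D^2-\Big\lVert\sum_k\tilde b^k\Big\rVert^2\Big),
\end{equation}
where the sums run over the arc. Indeed, the expression inside the absolute value equals $f_j-f_i-\frac12\ip{P^i+P^j}{X^j-X^i}$. We show, uniformly over arcs, that the left side is $o(\ell D^2)$ and that $\norm{\sum_k\tilde b^k}\le(\sqrt\nu+o(1))\ell D$. As $\nu<1$, this proves \eqref{eq:interp}.

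The rotating blocks give $D\ge2h\Delta/\pi$. In these blocks $\norm{\tilde b^k}=O(\Delta/T)$ by \eqref{eq:chi}. They contribute $O(D^2/T)$ to the left side and $O(D/T)$ to $\sum_k\tilde b^k$, and both amounts are negligible. From now on, $a^k$ and $\tilde b^k$ refer to the sites only.

Call a jump and the two steps after it a \emph{fast group}. Every other step satisfies $\norm{a^k}+\norm{\tilde b^k}=O(\eta\sqrt N)$. This includes the first step, because $s_0\le\eta^2N$. By \eqref{eq:slow}, these norms add up to $o(\ell D)$ over the arc. If the arc meets no fast group, we are done. If it meets at least two, then it meets $O(\eta h)$ of them, each of total size $O(\sqrt N)$. They too add up to $o(\ell D)$, and we are done again.

Suppose that the arc meets exactly one fast group. At the jump, the entries of $\tilde b$ are $0$ on the old sites, $\ell\eta$ on the targets, and $-(1+\ell)\tau$ on the $s/K$ new sites. Hence
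\[
\norm a^2=(2+o(1))\tau^2s,\qquad \norm{\tilde b}^2=(1+o(1))\tau^2s/K=(\nu+o(1))\ell^2\norm a^2 .
\]
In each of the next two steps, $\tilde b=0$ and $\norm a$ shrinks by a factor $O(\ell)$. The first fast step in the arc therefore has $\norm a\le(1+o(1))D$, and the norms $\norm{a^k}$ of all other steps add up to $O(\ell D)$. This gives the bound on $\sum_k\tilde b^k$.

Each inner product on the left of \eqref{eq:interp} pairs two different steps. Those in which $\tilde b$ belongs to the jump add up to $O(\ell D)\cdot O(\ell D)$. The others add up to $o(\ell D)\cdot O(D)$. Both amounts are $o(\ell D^2)$, which completes the proof.
\end{proof}

\subsection{Discussions}
The upper and lower bounds combine as follows.

\begin{corollary}\label{cor}
For all $L,\kappa>0$,
\[
\min\{L,\sqrt{\kappa L}\}\le\rho^\star(L,\kappa)\le\min\big\{\sqrt{\kappa L}+5\kappa,\ (L^3+\kappa L^2)^{1/3}\big\}.
\]
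Moreover,
\[
\lim_{\kappa/L\to0}\frac{\rho^\star}{\sqrt{\kappa L}}=1,\qquad
\lim_{\kappa/L\to\infty}\frac{\rho^\star}{(\kappa L^2)^{1/3}}=c_*^{1/3}\approx0.60 .
\]
Consequently, $\rho^\star$ is within absolute constant factors of $\min\{(\kappa L)^{1/2},(\kappa L^2)^{1/3}\}$.
\end{corollary}

\begin{proof}
We have $\rho(\rho-L)(\rho+2L)=\rho^3-L^3+L(\rho-L)^2$. The two-sided bound therefore follows from Theorem~\ref{thm:conv}(a),(b) and Theorem~\ref{thm:lower}(i), and it implies the first limit. The second limit follows from Theorem~\ref{thm:conv}(c) and Theorem~\ref{thm:lower}(ii). The last assertion follows from the two-sided bound when $\kappa/L$ is bounded, and from the second limit otherwise.
\end{proof}

If $\kappa\le L/8$, then condition (a) holds for every $\rho\ge L$. In this range, and for $\alpha>0$, Theorem~\ref{thm:conv} contains the statement of \cite{GLQY} and strengthens its conclusion. The synthetic experiments of \cite{GLQY} use $\sigma=10^3$ and $\beta\le10$, and $L\ge1$. For these values, $\rho\ge0.14L$ suffices. Our conditions do not reach the value $\rho=10^{-6}$ used there.

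The lower bounds are worst-case statements over $\mathcal F_L$ and over starting points. The functions in Theorem~\ref{thm:lower} need not have the form \eqref{eq:model}, and the dimension in part (ii) grows with $\kappa/L$. For the graph model alone, the negative result is Theorem~\ref{thm:graph}, in which $\rho$ is only slightly larger than $L$.

\section{Conclusions and Future Work}\label{sec:end}
We have shown that the penalty required by the ERF-reweighted ADMM follows a square-root law for mild regularizers and a cube-root law for steep ones, and we have found both leading constants. Under the resulting conditions, the algorithm converges as a whole sequence on the graph model. The condition $\rho>L$ alone does not exclude cycles. It remains to find the exact value of $\rho^\star$ when $\kappa$ and $L$ are comparable, to decide whether quadratic $f$ allow slower growth than $\kappa^{1/3}$, and to treat the $\ell_1$-fidelity algorithm of \cite{GLQY}.

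\end{document}
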